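# Necessary and sufficient conditions for generic module invariance in linearly structured abstractions of dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When unmeasured nodes are removed from a linear dynamic network, it is desirable for identification that a target module remains invariant. The available conditions for this are only sufficient. A necessary and sufficient graph condition is derived for generic networks with known topology and unknown modules. It applies to any set of excited nodes, and to any set of measured nodes that contains the input and output of the target. It covers all abstractions in which the equation of the output node is specified by known linear constraints, without requiring properness or stability of the abstracted modules. The conditions of Weerts, Linder, Enqvist and Van den Hof are shown to describe exactly the subcase of zero constraints and full excitation. There are networks of arbitrary size in which they require all nodes to be measured, while three nodes suffice. Under full excitation a smallest measured set can be found in polynomial time, whereas under partial excitation testing the condition is NP-complete.

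## 1 Introduction

Many technological and biological systems can be modelled as networks of signals that are linked by linear dynamic modules. Identification in such a network can aim at its topology, at all of its modules, or at one module (Van den Hof et al., 2013). This paper concerns the last problem, and in particular the question of which node signals have to be measured. Several answers are available.

- Dankers et al. (2016) remove unmeasured nodes by *immersion*. The target module is unchanged if its parallel paths and the loops around its output contain measured nodes. This condition also underlies the local direct method of Ramaswamy and Van den Hof (2021).
- Linder and Enqvist (2017) replace unmeasured nodes by measured out-neighbors. Weerts et al. (2020) merge this *indirect inputs method* with immersion into one *abstraction* algorithm. Their main theorem gives sufficient conditions under which this algorithm leaves the target invariant.
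- Exact graph conditions for generic identifiability of a module are known if all nodes are excited (Hendrickx et al., 2019) or all nodes are measured (Weerts et al., 2018; Shi et al., 2022). For the intermediate case, Ramaswamy et al. (2019) trade measurements for excitations and post-processing, and Shi et al. (2023) give necessary conditions and different sufficient ones. Algebraic tests exist for local identifiability (Legat and Hendrickx, 2020; Hansson et al., 2026), which is a weaker property (Hansson, 2026).
- Without external excitation, signals can be selected with graphical models (Materassi and Salapaka, 2020). Jahandari and Materassi (2022) give necessary and sufficient conditions for a class of prediction methods in that setting.

Weerts et al. (2020) ask for a full characterization of the freedom in selecting node signals. When their conditions fail, it is not known whether a different abstraction would preserve the target. Their theorem also does not say whether the available excitations determine the preserved module.

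Both points are settled here for generic networks and for all multi-input single-output (MISO) model structures that are defined by known linear constraints. The result, Theorem 8, consists of one covering condition and two path counts, and it comes with an explicit structure. It admits measured sets that the earlier theorem excludes, and it shows that no other linear structure can admit more. The same reasoning determines when the target can be recovered from one abstracted equation by rational post-processing. Identifiability from several equations together is a different question, and is not characterized here.

Section 2 defines the network and Section 3 the class of abstractions. Two examples in Section 4 lead to the invariance conditions of Section 5. Node selection and noise information are treated in Section 6. All proofs are in the appendix.

## 2 Dynamic network definition

Following Van den Hof et al. (2013), a network with node set $\mathcal W=\{1,\dots,L\}$ is described by

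$$w(t)=G(q)w(t)+Rr(t)+v(t), \tag{1}$$

where $q$ is the shift operator, and:

- the module $G_{lk}$ is a proper rational transfer function, which is zero unless $k\to l$ is an edge of a known graph without self-loops;
- the modules on the edges are all unknown, and $T=(I-G)^{-1}$ is proper and stable;
- each node $k$ in a set $\mathcal R$ receives its own known excitation $r_k$, so that $R$ consists of columns of the identity matrix;
- $v$ is stationary noise with rational spectrum $\Phi_v$, uncorrelated with $r$. No knowledge of $\Phi_v$ is used before Section 6.3.

The measured nodes form the set $\mathcal S$, and $\mathcal Z=\mathcal W\setminus\mathcal S$. Sets used as subscripts select entries, so the measured response to $r$ is $T_{\mathcal S\mathcal R}$. The target is the module $G_{ji}$ on an edge $i\to j$.

The set of out-neighbors of $k$ is denoted by $\mathrm{out}(k)$. A single node counts as a path. The largest number of vertex-disjoint paths from $\mathcal A$ to $\mathcal B$ is denoted by $b(\mathcal A\to\mathcal B)$. By Menger's theorem, it equals the smallest size of a node set that meets all paths from $\mathcal A$ to $\mathcal B$.

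Let $\mathbb K=\mathbb R(q)$. A property holds *generically* if it holds for all networks outside the zero set of some nonzero polynomial in the modules with coefficients in $\mathbb K$. Such a zero set never contains all networks, since all sufficiently small constant modules are admissible. Let $\mathbb F=\mathbb K(G)$ be the field of rational functions in the modules, regarded as independent indeterminates. The rank of a matrix over $\mathbb F$ is its generic rank.

**Lemma 1** (van der Woude, 1991; Hendrickx et al., 2019). *For all node sets $\mathcal A,\mathcal B$, the rank of $T_{\mathcal B\mathcal A}$ over $\mathbb F$ equals $b(\mathcal A\to\mathcal B)$.*

## 3 Abstraction of networks

### 3.1 Equations of an abstracted network

An abstraction of (1) is a representation

$$w_{\mathcal S}=\check Gw_{\mathcal S}+\check Rr+\check v \tag{2}$$

in which $\check G$ has zero diagonal, $I-\check G$ is invertible, $\check R=(I-\check G)T_{\mathcal S\mathcal R}$ and $\check v=(I-\check G)(Tv)_{\mathcal S}$. As in Weerts et al. (2020), $\check G$ and $\check R$ are rational but need not be proper or stable. A MISO identification setup uses one row of (2).

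**Definition 2** (equation). An *equation* is a pair of rational row vectors $(a,\pi)$, indexed by $\mathcal W$ and $\mathcal R$ respectively, with $a_{\mathcal Z}=0$. It is *valid* if $\pi=aT_{\mathcal W\mathcal R}$. □

For a valid equation we always write $p=aT$. Then

$$a=p(I-G),\qquad \pi=p_{\mathcal R},\qquad aw=\pi r+pv. \tag{3}$$

Thus $p$ contains the weights with which the rows of (1) have been combined.

Row $j$ of an abstraction is a valid equation with

$$a_j=1,\qquad a_k=-\check G_{jk}\quad(k\in\mathcal S\setminus\{j\}),\qquad \pi_k=\check R_{jk}.$$

Conversely, every valid equation with $a_j=1$ is row $j$ of an abstraction, as is seen by taking the other rows of $\check G$ to be zero.

### 3.2 Model structures and invariance

Without restrictions on (2), the module $\check G_{ji}$ can be given any value (Weerts et al., 2020). Invariance is therefore meaningful only for a rule that selects the abstraction without knowledge of the modules.

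**Definition 3** (structure). A *structure* is the solution set of finitely many linear, possibly inhomogeneous, constraints on $(a,\pi)$ with coefficients in $\mathbb K$. The constraints may depend on the graph, on $\mathcal R$ and $\mathcal S$, and on the target edge, but not on the values of the modules. □

This includes absent links, entries that are fixed to known transfer functions, and known linear relations between entries.

**Definition 4** (invariance). Let $i,j\in\mathcal S$, and consider a structure that imposes $a_j=1$. The module $G_{ji}$ is *invariant* in this structure if the structure contains a valid equation, and all of its valid equations have $\check G_{ji}=-a_i=G_{ji}$. The pair $(\mathcal R,\mathcal S)$ *admits invariance* if $G_{ji}$ is generically invariant in some structure. □

In other words, fitting the structure to $T_{\mathcal S\mathcal R}$ returns the true target. The other entries need not be unique.

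### 3.3 Abstraction by indirect observations

Weerts et al. (2020) use partitions $\mathcal S=\tilde{\mathcal S}\cup\mathcal L$ and $\mathcal Z=\tilde{\mathcal Z}\cup\mathcal V$, with $i,j\in\tilde{\mathcal S}$. Define

$$\mathcal J=\{j\}\cup\mathcal L,\qquad \mathcal K=(\mathcal V\cup\tilde{\mathcal S})\setminus\{j\},$$

$$G^{(1)}_{\mathcal A\mathcal V}=G_{\mathcal A\mathcal V}+G_{\mathcal A\tilde{\mathcal Z}}(I-G_{\tilde{\mathcal Z}\tilde{\mathcal Z}})^{-1}G_{\tilde{\mathcal Z}\mathcal V}.$$

Their algorithm eliminates $w_{\tilde{\mathcal Z}}$ by substitution and solves the equations of $w_{\mathcal L}$ for $w_{\mathcal V}$. It inserts the result into the equation of $w_j$ and divides out the self-loop. The resulting row therefore has $p_{\mathcal K}=0$.

**Proposition 5** (Weerts et al., 2020). *This algorithm gives $\check G_{ji}=G_{ji}$ if:*

- *(W1) $G^{(1)}_{\mathcal L\mathcal V}$ has full column rank;*
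- *(W2) apart from the edge $i\to j$, no path or loop of positive length from $i$ or $j$ to $\mathcal J$ has all its interior nodes in $\tilde{\mathcal Z}$.*

Proposition 5 places no restriction on the excitations, and it will be compared with the case $\mathcal R=\mathcal W$.

## 4 Abstraction applied to two example networks

The following examples show two kinds of constraint that a zero pattern cannot express. Noise is omitted.

**Example 6** (loops around the output). Take the edges $i\to j$ and $j\to u_k\to j$ for $k=1,\dots,n$. Condition (W2) excludes every $u_k$ from both $\tilde{\mathcal Z}$ and $\mathcal L$. So $\mathcal L=\emptyset$, and (W1) gives $\mathcal V=\emptyset$. Proposition 5 thus requires all $n+2$ nodes to be measured.

Now take $\mathcal S=\{i,j,u_1\}$ and $\mathcal R=\{i,j\}$, and let $s=\sum_kG_{ju_k}G_{u_kj}$. Then $w_j=G_{ji}w_i+sw_j+r_j$. Instead of dividing by $1-s$, replace $w_j$ on the right-hand side by $G_{u_1j}^{-1}w_{u_1}$:

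$$w_j=G_{ji}w_i+sG_{u_1j}^{-1}w_{u_1}+r_j.$$

The transfer from $(r_i,r_j)$ to $(w_i,w_{u_1})$ is nonsingular, so this is the only valid equation with $\check R_{ji}=0$ and $\check R_{jj}=1$. Three measured nodes suffice for every $n$. □

**Example 7** (a node with two roles). Take the edges $i\to j$, $i\to u\to j$ and $u\to l\to i$, with $\mathcal S=\{i,j,l\}$ and $\mathcal R=\{l,u\}$. Observing $w_u$ through $w_l$ gives

$$w_j=G_{ji}w_i+G_{ju}G_{lu}^{-1}(w_l-r_l). \tag{4}$$

The zero pattern of (4) leaves three free entries, while there are only two excitations. The additional constraint $\check R_{jl}=-\check G_{jl}$ leaves the two inputs $w_i$ and $w_l-r_l=G_{lu}w_u$. These are excited through disjoint paths, so (4) is then generically unique. Node $l$ serves both as an observation of $w_u$ and as the source of excitation for $w_i$. □

## 5 Identification setting for invariant modules

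### 5.1 Exact invariance conditions

The *opened graph* is obtained by adding an unmeasured node $j^+$ and replacing each edge $j\to l$ by $j^+\to l$. Path counts in this graph are denoted by $b^\circ$.

**Theorem 8.** *Consider the network (1), with any excited set $\mathcal R$ and any measured set $\mathcal S$ that contains $i$ and $j$. Then $(\mathcal R,\mathcal S)$ admits invariance of $G_{ji}$, in the generic sense of Definition 4, if and only if there are sets $\mathcal X,\mathcal Y\subseteq\mathcal W$ with $i\in\mathcal X$ such that:*

- *(a) every edge other than $i\to j$ starts in $\mathcal Y$ or ends in $\mathcal X$;*
- *(b) $b(\mathcal R\to\mathcal Y\cup\{i\})=b(\mathcal R\to\mathcal Y)+1$;*
- *(c) $b^\circ(\mathcal X\cup\{j^+\}\to\mathcal S)=b^\circ(\mathcal X\cup\{j^+\}\to\mathcal S\setminus\{j\})$.*

*In that case $G_{ji}$ is generically invariant in the following structure. For $k\notin\{i,j\}$, impose*

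$$\begin{aligned}\pi_k&=0 &&\text{if } k\in\mathcal R\cap\mathcal X,\\ a_k&=0&&\text{if } k\in\mathcal X\setminus\mathcal Y,\\ \pi_k&=a_k&&\text{if } k\in\mathcal R\setminus(\mathcal X\cup\mathcal Y).\end{aligned}\tag{5}$$

*In addition, impose $a_j=1$, impose $\pi_i=0$ if $i\in\mathcal R$, and impose $\pi_j=1$ if $j\in\mathcal R$.*

**Proof:** See Section 8.2. □

Condition (b) says that the excitations can drive $w_i$ while holding $w_{\mathcal Y}$ at zero. Condition (c) says that the unmeasured nodes can be eliminated from the equation of $w_j$ without using the equations of $w_{\mathcal X}$, and without leaving a self-loop. By (a), the target is then the only module that is both driven and used.

The structure in the theorem contains only zeros and the two kinds of constraint of Section 4. No other linear constraint, static or dynamic, enlarges the class of pairs that admit invariance.

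### 5.2 Relation to the earlier conditions

Under full excitation there is no need to search for $\mathcal X$ and $\mathcal Y$. Define

$$\mathcal X_0=(\{i\}\cup\mathrm{out}(i))\setminus\{j\},\qquad \mathcal N=\mathcal X_0\cup\mathrm{out}(j).$$

**Corollary 9.** *Let $\mathcal R=\mathcal W$ and $i,j\in\mathcal S$. Then invariance is admitted if and only if*

$$b^\circ(\mathcal X_0\cup\{j^+\}\to\mathcal S)=b^\circ(\mathcal X_0\cup\{j^+\}\to\mathcal S\setminus\{j\}). \tag{6}$$

**Proof:** See Section 8.3. □

The next result determines the part of Corollary 9 that is covered by Proposition 5.

**Proposition 10.** *Let $\mathcal R=\mathcal W$ and $i,j\in\mathcal S$. The following statements are equivalent.*

1. *Some partition satisfies (W2) and generically satisfies (W1).*
2. *$G_{ji}$ is generically invariant in a structure that, besides $a_j=1$, only sets entries to zero.*
3. *$b(\mathcal N\to\mathcal S)=b(\mathcal N\to\mathcal S\setminus\{j\})$.*

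*Moreover, consider a given partition with $|\mathcal L|=|\mathcal V|$ that generically satisfies (W1). The algorithm of Section 3.3 generically gives $\check G_{ji}=G_{ji}$ if and only if $b(\mathcal K\cup\mathcal N\to\mathcal S)<|\mathcal S|$.*

**Proof:** See Section 8.4. □

**Remark 11.** Every measured set that Proposition 5 accepts for generic networks therefore satisfies (6). The gain in (6) is that all out-neighbors of $j$ are replaced by the single node $j^+$. In Example 6 this reduces the number of measured nodes from $L$ to three.

**Remark 12.** Under partial excitation, relations between entries cannot be dispensed with. Example 7 satisfies Theorem 8 with $\mathcal X=\{i,u\}$ and $\mathcal Y=\{u\}$. However, $G_{ji}$ is not generically invariant there in any structure whose entries are each either fixed or free. This is shown in Section 8.5.

The ingredients of (5) have precedents. Excitation of the output as a way to handle loops occurs in Ramaswamy et al. (2019), and indirectly excited and measured disconnecting sets occur in Shi et al. (2023). Subtracting a known contribution from a signal is the idea behind the auxiliary variables of Chen et al. (2016). Weihs et al. (2018) give a sufficient condition with two path counts for static models.

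### 5.3 Recovery without invariance

Weerts et al. (2020) note that a target that is not invariant may still be computable from several abstracted modules. For entries of one equation, this case can be characterized as well. The nodes $i$ and $j$ need no longer be measured.

**Definition 13** (recoverability). The module $G_{ji}$ is *recoverable from one equation* if there are a structure and a rational function $f(a,\pi)$ over $\mathbb K$ with the following generic property. The function $f$ is defined at some valid equation of the structure, and it equals $G_{ji}$ at each such equation. □

**Theorem 14.** *For the network (1) with any $\mathcal R$ and $\mathcal S$, the module $G_{ji}$ is recoverable from one equation if and only if there are sets $\mathcal X,\mathcal Y\subseteq\mathcal W$ that satisfy (a), (b) and*

- *(c′) $b(\mathcal X\cup\{j\}\to\mathcal S)=b(\mathcal X\to\mathcal S)+1$.*

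*In that case one can take $f=-a_i$ or $f=\pi_i-a_i$.*

**Proof:** See Section 8.6. □

**Remark 15.** Shi et al. (2023, Lemma 1) state necessary conditions for identifiability of the form (b) and (c′), for the other in-neighbors of $j$ and the other out-neighbors of $i$. They observe that excitation and measurement cannot be treated separately. For methods based on one equation, (a) is the exact coupling between the two.

## 6 Node selection strategy

### 6.1 Selecting the measured nodes

Under full excitation, one either blocks all loops around $j$, or observes $j^+$ through one out-neighbor.

**Proposition 16.** *Let $\mathcal R=\mathcal W$, and let paths refer to the opened graph. All sets of the following two types admit invariance, and a smallest measured set that admits invariance is found among them:*

1. *$\mathcal C\cup\{j\}$, where $i\in\mathcal C\subseteq\mathcal W\setminus\{j\}$ and $\mathcal C$ meets all paths from $\mathcal X_0\cup\{j^+\}$ to $j$;*
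2. *$\mathcal C\cup\{j,m\}$, where $m\in\mathrm{out}(j)$, $i\in\mathcal C\subseteq\mathcal W\setminus\{j,m\}$ and $\mathcal C$ meets all paths from $\mathcal X_0$ to $\{j,m\}$.*

*Hence a smallest set is obtained from at most $1+|\mathrm{out}(j)|$ minimum vertex cut computations.*

**Proof:** See Section 8.7. □

### 6.2 External excitation

Under partial excitation, the search in Theorem 8 cannot be replaced by a polynomial-time test unless P = NP. Kumor et al. (2019) proved an analogous statement for the criterion of Weihs et al. (2018).

**Proposition 17.** *Given a graph, a target and sets $\mathcal R,\mathcal S$, it is NP-complete to decide whether invariance is admitted. The same holds for recoverability from one equation. Both statements remain true for acyclic graphs with $\mathcal R\cup\mathcal S=\mathcal W$.*

**Proof:** See Section 8.8. □

### 6.3 The noise model

Suppose that specified off-diagonal entries of $\Phi_v$ are known to be zero, and that its other entries are unknown. Write $M^*(q)=M^T(q^{-1})$. A valid equation can then be extended with

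$$\varphi=a\,(T\Phi_vT^*)_{\mathcal W\mathcal S},$$

which is the cross-spectrum between its disturbance and the noise in $w_{\mathcal S}$. Linear constraints on $(a,\pi,\varphi)$ include the orthogonality conditions that define non-causal Wiener filters, and those of instrumental variable methods with node signals as instruments.

Define a *doubled graph*, as in the treatment of covariance matrices by Sullivant et al. (2010). Add an unmeasured copy $k^*$ of every node $k$. Add the edge $l^*\to k^*$ for every edge $k\to l$, and add $k^*\to l$ whenever $(\Phi_v)_{lk}$ is not known to be zero.

**Proposition 18.** *Let structures be allowed to constrain $(a,\pi,\varphi)$, and let genericity refer to polynomials in the unknown entries of $G$, $G^*$ and $\Phi_v$. Then Theorems 8 and 14 hold with their conditions evaluated in the doubled graph, for the measured set $\mathcal S$ and the excited set $\mathcal R\cup\{k^*:k\in\mathcal S\}$. Here $\pi_{k^*}$ stands for $\varphi_k$.*

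**Proof:** See Section 8.9. □

This result uses the zero pattern of the noise spectrum. It does not use knowledge of delays, which direct prediction error methods can exploit in addition.

## 7 Conclusions

Generic invariance of a module has been characterized for all abstractions whose output equation is specified by known linear constraints, under partial excitation and measurement. Immersion and indirect observations account for exactly what zero constraints can achieve under full excitation. Fixing the excitation gain at the output, and subtracting excitations from the predictor inputs, account for all remaining cases.

The analysis assumes that all modules are unknown. Known modules, properness of the abstracted equation and the variance of the resulting estimates have not been addressed.

## 8 Appendix

All computations are over $\mathbb F$, which is justified as follows. The valid equations of a structure solve a linear system with coefficients in $\mathbb F$. This system is generically solvable if and only if it is solvable over $\mathbb F$. In that case an affine parameterization $\rho(\tau)$ of its solutions over $\mathbb F$ specializes to a parameterization of all solutions at a generic network.

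For $f=f_1/f_2$, Definition 13 requires that the polynomial $f_2(\rho(\tau))$ is nonzero and that $f_1(\rho(\tau))-G_{ji}f_2(\rho(\tau))$ is zero. Each requirement holds generically if and only if it holds over $\mathbb F$. Definition 4 is the case $a_j=1$, $f=-a_i$.

### 8.1 Auxiliary results

An *experiment* is a pair of column vectors $(\xi,\zeta)$ such that $\xi=T\zeta$ and $\zeta$ is zero outside $\mathcal R$. By (3), every experiment and every valid equation satisfy

$$a\xi=p\zeta. \tag{7}$$

For a row vector $p$, put $\sigma(p)=\sum_lp_lG_{lj}$. If $a=p(I-G)$, then $a_j=p_j-\sigma(p)$.

**Lemma 19.** *Condition (b) holds if and only if some experiment has $\xi_{\mathcal Y}=0$ and $\xi_i=1$. Condition (c′) holds if and only if some valid equation has $p_{\mathcal X}=0$ and $p_j=1$. Condition (c) holds if and only if some valid equation has $p_{\mathcal X}=0$ and $p_j=a_j=1$.*

**Proof.** By Lemma 1, (b) says that $T_{i\mathcal R}$ is not in the row space of $T_{\mathcal Y\mathcal R}$. Likewise, (c′) says that $T_{\mathcal Sj}$ is not in the column space of $T_{\mathcal S\mathcal X}$. This gives the first two statements.

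Let $G^\circ$ be the module matrix of the opened graph. By Lemma 1, (c) says that there is a row vector $p^\circ$ that vanishes on $\mathcal X\cup\{j^+\}$, for which $a^\circ=p^\circ(I-G^\circ)$ vanishes outside $\mathcal S$ and has $a^\circ_j=1$. Let $p$ be the restriction of $p^\circ$ to $\mathcal W$, and let $a=p(I-G)$. Then

$$a^\circ_k=a_k\quad(k\in\mathcal W\setminus\{j\}),\qquad a^\circ_j=p_j,\qquad a^\circ_{j^+}=-\sigma(p).$$

So the requirements are $p_{\mathcal X}=0$, $a_{\mathcal Z}=0$, $p_j=1$ and $\sigma(p)=0$. This is the third statement. □

**Lemma 20.** *Let (a) hold with $j\notin\mathcal X$, and let $(\xi,\zeta)$ be an experiment with $\xi_{\mathcal Y}=0$ and $\xi_i=1$.*

1. *A valid equation with $p_{\mathcal X}=0$ has $a_k=p_k$ for all $k\notin\mathcal Y\cup\{i\}$, and it satisfies (5).*
2. *We have $\zeta_k=\xi_k$ for all $k\notin\mathcal X\cup\{j\}$, and $\zeta_j=\xi_j-G_{ji}$.*
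3. *Suppose that a valid equation satisfies (5), has $\pi_j=1$ if $j\in\mathcal R$, and has $a_j=1$ if $j\notin\mathcal Y$. Then*

$$G_{ji}=p_i\zeta_i-a_i. \tag{8}$$

**Proof.** If $k\notin\mathcal Y\cup\{i\}$, then (a) puts all out-neighbors of $k$ in $\mathcal X$, so $a_k=p_k$. Together with $p_{\mathcal X}=0$, this gives (5) and proves part 1.

If $k\notin\mathcal X$, then every edge into $k$ other than the target starts in $\mathcal Y$. Since $\zeta=(I-G)\xi$, this proves part 2.

For part 3, we show that $a_k\xi_k=p_k\zeta_k$ for every $k\notin\{i,j\}$.

- If $k\in\mathcal X$, then $p_k\zeta_k=0$, because either $\pi_k=0$ or $k\notin\mathcal R$. Also $a_k\xi_k=0$, because either $a_k=0$ or $k\in\mathcal Y$.
- If $k\notin\mathcal X$, then $\zeta_k=\xi_k$. This value is zero if $k\in\mathcal Y$ or $k\notin\mathcal R$. In the remaining case, (5) gives $a_k=p_k$.

Hence (7) reduces to $a_i+a_j\xi_j=p_i\zeta_i+p_j\zeta_j$. The constraints at $j$ give $a_j\xi_j=\xi_j$ and $p_j\zeta_j=\zeta_j$. Part 2 now yields (8). □

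The next lemma is the basis of the necessity proofs. It uses the identity $dT=T\,dG\,T$, which also underlies the local identifiability test of Legat and Hendrickx (2020).

**Lemma 21.** *Let a structure and a function $f$ satisfy Definition 13. Let $\rho=(a,\pi)$ be a valid equation of the structure at which $f$ is defined, and let $\lambda$ be the differential of $f$ at $\rho$. Let $U$ be the solution space of the homogeneous version of the constraints. Then there is an experiment such that*

$$\lambda(\alpha,\beta)=\beta\zeta_{\mathcal R}-\alpha\xi\qquad\text{for all }(\alpha,\beta)\in U, \tag{9}$$

*and*

$$p_j\xi_i=1,\qquad p_l\xi_k=0\quad\text{for every edge }k\to l\text{ other than }i\to j. \tag{10}$$

**Proof.** Put $\Psi(\alpha,\beta)=\beta-\alpha T_{\mathcal W\mathcal R}$. If $\eta\in U$ and $\Psi(\eta)=0$, then $\rho+\tau\eta$ is a valid equation of the structure for every $\tau$. The function $f$ is constant on this line wherever it is defined, so $\lambda(\eta)=0$. The restriction of $\lambda$ to $U$ therefore factors through $\Psi$. That is, $\lambda(\eta)=\Psi(\eta)\zeta_{\mathcal R}$ on $U$ for some vector $\zeta_{\mathcal R}$. Extending $\zeta$ by zeros and setting $\xi=T\zeta$ gives (9).

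For an edge $k\to l$, let $\partial=\partial/\partial G_{lk}$. This is a derivation of $\mathbb F$ that vanishes on $\mathbb K$. Since the constraints have coefficients in $\mathbb K$, we have $\partial\rho\in U$. Differentiating $\pi=aT_{\mathcal W\mathcal R}$ gives

$$\Psi(\partial\rho)=a\,\partial T_{\mathcal W\mathcal R}=aT_{\mathcal Wl}T_{k\mathcal R}=p_lT_{k\mathcal R}.$$

Differentiating $G_{ji}=f(\rho)$ then gives

$$\partial G_{ji}=\lambda(\partial\rho)=p_lT_{k\mathcal R}\zeta_{\mathcal R}=p_l\xi_k,$$

which is (10). □

### 8.2 Proof of Theorem 8

**Sufficiency.** Lemma 19 provides an experiment with $\xi_{\mathcal Y}=0$ and $\xi_i=1$. It also provides a valid equation with $p_{\mathcal X}=0$ and $p_j=a_j=1$, so in particular $j\notin\mathcal X$. This equation belongs to the stated structure, by part 1 of Lemma 20 and because $i\in\mathcal X$.

Every valid equation of the structure has $p_i\zeta_i=0$, because either $\pi_i=0$ or $i\notin\mathcal R$. So (8) gives $-a_i=G_{ji}$.

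**Necessity.** Let $G_{ji}$ be generically invariant in a structure, and let $\rho=(a,\pi)$ be one of its valid equations. Then $a_j=1$ and $a_i=-G_{ji}$. Apply Lemma 21 with $f=-a_i$, so that $\lambda(\alpha,\beta)=-\alpha_i$.

*Step 1: the sets.* Let $\mathcal Y=\{k:\xi_k=0\}$. Let $\mathcal X'$ consist of the end nodes of all edges, other than the target, that start outside $\mathcal Y$. Put $\mathcal X=\mathcal X'\cup\{i\}$. Then (a) holds by construction.

By (10), we have $\xi_i\ne0$ and $p_{\mathcal X'}=0$. So (b) holds by Lemma 19, and $\mathrm{out}(i)\setminus\{j\}\subseteq\mathcal X'$. It remains to prove (c).

*Step 2: $p_j$ does not depend on the modules.* Take a second, independent set of indeterminates $G'$, and let primes denote substitution of $G'$ for $G$. The space $U$ has a basis over $\mathbb K$, so (9) remains true over $\mathbb K(G,G')$. Apply it to $\rho'-\rho$, which satisfies the homogeneous constraints. With (7), this gives

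$$G_{ji}-G'_{ji}=a'\xi-p'\zeta=p'(I-G')\xi-p'(I-G)\xi=p'(G-G')\xi.$$

The vectors $p'$ and $p$ have the same zero entries. By (10), the last expression therefore equals $p'_j\xi_i(G_{ji}-G'_{ji})$. Hence $p'_j\xi_i=1=p_j\xi_i$, so $p'_j=p_j$. It follows that $p_j=c$ for some nonzero $c\in\mathbb K$.

*Step 3: correction of the equation.* Since $p$ vanishes on $\mathrm{out}(i)\setminus\{j\}$, we have $a_i=p_i-cG_{ji}$. Also $a_j=c-\sigma(p)$. Therefore

$$p_i=(c-1)G_{ji},\qquad \sigma(p)=c-1.$$

Consider the linear space

$$E=\{x:\ x_{\mathcal X'}=0,\ (x(I-G))_{\mathcal Z}=0\},$$

which contains $p$. Its defining equations do not involve columns $i$ and $j$ of $G$, because $i,j\notin\mathcal Z$.

Obtain $p^{[1]}$ from $p$ by substituting $2G_{ji}$ for $G_{ji}$. Obtain $p^{[2]}$ from $p$ by substituting $G_{lj}/2$ for every $G_{lj}$. Both substitutions are automorphisms of $\mathbb F$ that fix $\mathbb K$ and the equations of $E$. So both vectors lie in $E$ and have $j$-th entry $c$. Moreover,

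$$\begin{aligned}p^{[1]}_i&=2(c-1)G_{ji},&\sigma(p^{[1]})&=c-1,\\ p^{[2]}_i&=(c-1)G_{ji},&\sigma(p^{[2]})&=2(c-1).\end{aligned}$$

The vector $\bar p=(3p-p^{[1]}-p^{[2]})/c$ thus lies in $E$, with $\bar p_j=1$, $\bar p_i=0$ and $\sigma(\bar p)=0$. It defines a valid equation with $\bar p_{\mathcal X}=0$ and $\bar p_j=\bar a_j=1$. By Lemma 19, (c) holds. □

### 8.3 Proof of Corollary 9

Condition (b) implies $i\notin\mathcal Y$, so (a) and $i\in\mathcal X$ imply $\mathcal X_0\subseteq\mathcal X$. By Lemma 19, condition (c) is inherited by subsets of $\mathcal X$. This gives (6).

Conversely, take $\mathcal X=\mathcal X_0$ and $\mathcal Y=\mathcal W\setminus\{i\}$. Then (a) holds, (b) holds because $\mathcal R=\mathcal W$, and (c) is (6). □

### 8.4 Proof of Proposition 10

**Zero constraints.** A structure that gives invariance cannot impose $a_i=0$ or $a_j=0$. Consider any other collection of zero constraints. Let $E$ be the space of vectors $p$ for which $(a,\pi)=(p(I-G),p)$ satisfies these constraints and $a_{\mathcal Z}=0$. We claim that, after adding $a_j=1$,

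$$G_{ji}\text{ is invariant}\iff p_{\mathcal N}=0\text{ for all }p\in E,\text{ and }p_j\neq0\text{ for some }p\in E. \tag{11}$$

If $p_{\mathcal N}=0$, then $a_j=p_j$ and $a_i=-G_{ji}p_j$. This proves the implication from right to left.

Conversely, assume invariance. The nonempty set $\{p\in E:a_j=1\}$ spans $E$, so the expression

$$a_i+G_{ji}a_j=p_i-\sum_{l\ne j}p_lG_{li}-G_{ji}\sum_lp_lG_{lj}$$

vanishes on $E$. The equations of $E$ do not involve columns $i$ and $j$ of $G$, so $E$ has a basis that is free of these indeterminates. For each basis vector, the expression is a polynomial in these indeterminates with distinct monomials. All its coefficients vanish, which means that $p_{\mathcal N}=0$. Then $p_j=a_j$ on $E$, and (11) follows.

**1 ⇒ 2.** Impose $\pi_{\mathcal K}=0$. The equations $a_{\mathcal Z}=0$ then read

$$p_{\tilde{\mathcal Z}}=p_{\mathcal J}G_{\mathcal J\tilde{\mathcal Z}}(I-G_{\tilde{\mathcal Z}\tilde{\mathcal Z}})^{-1},\qquad p_jG^{(1)}_{j\mathcal V}+p_{\mathcal L}G^{(1)}_{\mathcal L\mathcal V}=0. \tag{12}$$

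By (W1) there is a solution with $p_j=1$. By (W2), each $l\in\mathcal N\setminus\mathcal K$ lies in $\tilde{\mathcal Z}$ and has no path to $\mathcal J$ with interior in $\tilde{\mathcal Z}$. So (12) gives $p_l=0$, and (11) applies.

**2 ⇒ 3.** By (11), some valid equation has $a_j=1$ and $aT_{\mathcal W\mathcal N}=0$. Row $j$ of $T_{\mathcal S\mathcal N}$ is thus a combination of the other rows, and Lemma 1 applies.

**3 ⇒ 1.** Take a maximum family of $n$ disjoint paths from $\mathcal N$ to $\mathcal S\setminus\{j\}$. Shorten each path so that only its first node is in $\mathcal N$. No path then contains $j$, since the successor of $j$ would be in $\mathcal N$. Next, end each path at its first node in $\mathcal S$.

By statement 3 and Menger's theorem, some set $\mathcal C$ of $n$ nodes meets all paths from $\mathcal N$ to $\mathcal S$. It consists of exactly one node from each chosen path, so $j\notin\mathcal C$. Also $i\in\mathcal C$, because $i\in\mathcal N\cap\mathcal S$.

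Let $\mathcal V=\mathcal C\setminus\mathcal S$, and let $\mathcal L$ consist of the end nodes of the chosen paths through $\mathcal V$. Then $\mathcal L\cap\mathcal C=\emptyset$ and $i,j\notin\mathcal L$. The segments from $\mathcal V$ to $\mathcal L$ are disjoint and have their interiors in $\tilde{\mathcal Z}$. Setting their modules to one, and all other modules to zero, turns $G^{(1)}_{\mathcal L\mathcal V}$ into a permutation matrix. So (W1) holds generically.

Suppose that a path or loop violates (W2). Deleting its first edge leaves a path from $\mathcal N$ to $\mathcal S$ inside $\tilde{\mathcal Z}\cup\mathcal J$. This path avoids $\mathcal C$, which is impossible.

**A given partition.** Impose $\pi_{\mathcal K}=0$. As $G^{(1)}_{\mathcal L\mathcal V}$ is square and nonsingular, (12) shows that $E$ is spanned by one vector $p$ with $p_j=1$. This vector is free of column $j$ of $G$, so $a_j=1-\sigma(p)\ne0$. The row produced by the algorithm is therefore the only valid equation with $a_j=1$ and $\pi_{\mathcal K}=0$.

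By (11), it leaves $G_{ji}$ invariant if and only if $p_{\mathcal N}=0$. This is equivalent to the rows of $T_{\mathcal S,\mathcal K\cup\mathcal N}$ being linearly dependent, and Lemma 1 applies. □

### 8.5 Proof of the claim in Remark 12

Suppose that such a structure gives invariance, and apply Lemma 21 to any of its valid equations. Since $i\notin\mathcal R$, we have $G_{il}\xi_l=\xi_i\ne0$. Hence (10) gives $p_u=p_i=0$. Together with $a_u=0$ and $a_j=1$, this forces the equation to be (4).

Among the entries $a_i,a_l,\pi_l,\pi_u$ of (4), only $\pi_u=0$ lies in $\mathbb K$. So no other entry can be fixed. But then $p_j=1$, $p_u=0$, $p_l=-G_{ju}/G_{lu}$ and $p_i=1$ also define a valid equation of the structure. This contradicts $p_i=0$. □

### 8.6 Proof of Theorem 14

**Sufficiency.** Take the experiment and the valid equation that Lemma 19 provides for (b) and (c′). In particular, $j\notin\mathcal X$. Impose (5), together with

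- $\pi_i=0$ if $i\in\mathcal R\cap\mathcal X$;
- $\pi_j=1$ if $j\in\mathcal R$;
- $a_j=1$ if $j\notin\mathcal Y$.

By part 1 of Lemma 20, the chosen equation satisfies these constraints. By part 3, every valid equation of this structure satisfies (8).

If $i\in\mathcal X$, then $p_i\zeta_i=0$, so $G_{ji}=-a_i$. If $i\notin\mathcal X$, then part 2 gives $\zeta_i=1$. In that case $i\in\mathcal R$ and $G_{ji}=\pi_i-a_i$.

**Necessity.** Apply Lemma 21, and put $\mathcal X=\{l:p_l=0\}$ and $\mathcal Y=\{k:\xi_k=0\}$. Then (10) gives (a), as well as $p_j\ne0$ and $\xi_i\ne0$. After scaling, Lemma 19 gives (b) and (c′). □

### 8.7 Proof of Proposition 16

Let $\mathcal S$ be of one of the two types. Take a maximum family of disjoint paths from $\mathcal X_0\cup\{j^+\}$ to $\mathcal S$, and end each at its first node in $\mathcal S$. For type 1, no path then ends in $j$. For type 2, a path that ends in $j$ or $m$ must start in $j^+$. If one ends in $j$, then $m$ is unused, and that path can be replaced by the edge $j^+\to m$. In both cases (6) holds.

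Conversely, let $\mathcal S$ satisfy (6), with common value $n\le|\mathcal S|-1$. Take $n$ disjoint paths from $\mathcal X_0\cup\{j^+\}$ to $\mathcal S\setminus\{j\}$. They avoid $j$, which has no outgoing edges in the opened graph. Take also a set $\mathcal C'$ of $n$ nodes that meets all paths from $\mathcal X_0\cup\{j^+\}$ to $\mathcal S$. It consists of one node from each chosen path, so $j\notin\mathcal C'$. Moreover $i\in\mathcal C'$, because $i\in\mathcal X_0\cap\mathcal S$.

If $j^+\notin\mathcal C'$, then $\mathcal C'\cup\{j\}$ is of type 1.

Otherwise, one chosen path starts with an edge $j^+\to m$, and its remainder avoids $\mathcal C'$. A path from $\mathcal X_0$ to $m$ can be continued along this remainder to $\mathcal S$, so it must meet $\mathcal C'$. Paths from $\mathcal X_0$ cannot contain $j^+$, which has no incoming edges. Hence $(\mathcal C'\setminus\{j^+\})\cup\{j,m\}$ is of type 2.

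In both cases the new set has $n+1\le|\mathcal S|$ nodes. □

### 8.8 Proof of Proposition 17

Both problems are in NP, since the conditions on given sets $\mathcal X,\mathcal Y$ can be checked by maximum flow computations.

For hardness, take a 3-SAT formula. Besides $i$ and $j$, create a node for each clause $c$, each variable $x$, each of the two literals $\ell$ of each variable, and each occurrence $(c,\ell)$ of a literal in a clause. The edges are

$$i\to j,\qquad i\to c\to j,\qquad i\to x\to j,\qquad (c,\ell)\to c,\qquad (c,\ell)\to\neg\ell,$$

together with $x\to\ell$ for both literals of $x$. This graph is acyclic. Excite all nodes except the clauses, and measure all nodes except the variables. Since invariance implies recoverability, two implications suffice.

**Recoverability implies satisfiability.** By (10), we have $p_j\neq0$ and $\xi_i\ne0$, while $p_x=0$ for all variables and $\xi_c=0$ for all clauses.

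Since $a_x=0$, some literal $\ell$ of $x$ has $p_\ell\ne0$. Declare one such literal true for each variable. Since $\zeta_c=0$, some occurrence in $c$ has $\xi_{(c,\ell)}\ne0$. Then (10) gives $p_{\neg\ell}=0$, so $\ell$ is true. Every clause is thus satisfied.

**Satisfiability implies that invariance is admitted.** In each clause $c$, select one occurrence $o$ of a true literal. Let $\mathcal Y$ contain all nodes except $i$ and the selected occurrences. Let $\mathcal X$ contain all nodes except $j$ and the true literals. Then $i\in\mathcal X$, and (a) holds.

Put $\xi_i=1$, and $\xi_o=-G_{ci}/G_{co}$ for the selected occurrences. Put $p_j=1$, and $p_\ell=-G_{jx}/G_{\ell x}$ for the true literal $\ell$ of each $x$. Let all other entries be zero. Then $(I-G)\xi$ vanishes on the clauses, $p(I-G)$ vanishes on the variables, and $a_j=1$. Lemma 19 gives (b) and (c). □

### 8.9 Proof of Proposition 18

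Give the doubled graph the module matrix

$$\mathbf G=\begin{bmatrix}G&\Phi_v\\0&G^*\end{bmatrix},\qquad\text{for which}\qquad (I-\mathbf G)^{-1}=\begin{bmatrix}T&T\Phi_vT^*\\0&T^*\end{bmatrix}.$$

The extended valid equations are exactly the valid equations of this network, for the stated excited and measured sets. The proofs of Theorems 8 and 14 are algebraic. They therefore apply once it is known that no nonzero polynomial in the edge weights vanishes for all admissible $(G,\Phi_v)$.

To see this, choose the unknown entries as

$$G_{lk}=\alpha_{lk}+\beta_{lk}q^{-1},\qquad (\Phi_v)_{kk}=1+\gamma_{kk},\qquad (\Phi_v)_{lk}=\gamma_{lk}+\delta_{lk}q^{-1}\quad(l<k),$$

with $\Phi_v=\Phi_v^*$. All sufficiently small real parameters give a stable network and a positive definite spectrum. Since $q\ne q^{-1}$, the map from these parameters to the edge weights of $\mathbf G$ is an invertible affine map over $\mathbb K$. A nonzero polynomial in the weights thus becomes a nonzero polynomial in the parameters, and such a polynomial cannot vanish on an open real box. □
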